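# The central limit problem and the optimal tail inequality for widely orthant dependent random variables, with an application to hazard estimation

Claude

*Autonomous unpublished manuscript*

**ABSTRACT**

We determine the limit laws of normalized sums under orthant dependence. For triangular arrays of widely orthant dependent (WOD) variables with a fixed standardized marginal and a constant dominating coefficient $g$, the limit laws of $S_n/\sqrt n$ are exactly the centered laws with $\mathbb Ee^{\lambda Z}\le ge^{\lambda^2/2}$ for all $\lambda$. We also identify the limit processes and the best asymptotic tail bound. For a strictly stationary ergodic sequence with $g=1$ and finite variance, we prove a stronger exponential inequality, in which the long-run variance replaces the marginal variance. Together with stationarity of the increments and their variance, this inequality characterizes the subsequential limit processes, and one two-valued sequence attains all of them. In particular, the central limit theorem fails for such sequences even when the long-run variance is positive. We apply the results to the cumulative hazard estimator.

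**Keywords:** orthant dependence, central limit problem, exponential inequalities, sub-Gaussian processes, cumulative hazard.

**Mathematics Subject Classification:** 60F05, 60E15, 60G10, 62N02.

## 1 Introduction

Inference about a hazard function uses two kinds of probabilistic results: tail inequalities, which give consistency, and limit laws, which give confidence bounds. Let $X_1,X_2,\dots$ be lifetimes with a common distribution function $F$. The function $F$ and the cumulative hazard $\Lambda=-\log(1-F)$ are estimated by

$$F_n(x)=\frac1n\sum_{i=1}^n\mathbb I(X_i<x),\qquad \Lambda_n(x)=-\log(1-F_n(x)).\tag{1.1}$$

For independent data both estimators are asymptotically normal. We ask what replaces normality under wide orthant dependence.

Following Wang and Cheng (2011) and Wang, Wang and Gao (2013), a vector $(X_1,\dots,X_n)$ is WOD with coefficient $g\ge1$ if, for all real $x_1,\dots,x_n$,

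$$\mathbb P\Big(\bigcap_i\{X_i>x_i\}\Big)\le g\prod_i\mathbb P(X_i>x_i),\qquad \mathbb P\Big(\bigcap_i\{X_i\le x_i\}\Big)\le g\prod_i\mathbb P(X_i\le x_i).\tag{1.2}$$

When $g=1$ the vector is negatively orthant dependent (NOD). A sequence is NOD if all its initial segments are. We write $\mathcal W_n(F,g)$ for the class of $n$-vectors that satisfy (1.2) and have all marginals equal to $F$.

Tail inequalities under (1.2) are well developed. Li, Zhou and Liu (2018) proved a Bernstein inequality, Zeblah and Benaissa proved a variant involving moments of order $1+\alpha$, and both applied them to density and hazard estimators. These bounds rest on the inequality

$$\mathbb E\exp\Big(\lambda\sum_iX_i\Big)\le g\prod_i\mathbb Ee^{\lambda X_i}.\tag{1.3}$$

For independent summands, bounds obtained in this way can be improved by a factor of order $1/t$ at $t$ standard deviations (Talagrand, 1995). One would like to know how much (1.3) loses under (1.2).

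Much less is known about limit laws. Newman (1984) proved the central limit theorem for stationary sequences in which nonnegative combinations over disjoint blocks are negatively quadrant dependent. This covers negatively associated sequences. Hypotheses on block sums also appear in recent work on hazard estimation (Ba, Feng, Shi and Lyu, 2026), but they are not part of (1.2). In the other direction, Janson (1988) and Bradley and Pruss (2009) gave stationary counterexamples to the central limit theorem under pairwise and $N$-tuplewise independence. We know of no earlier description of the possible limits under orthant dependence.

We give such a description in two settings, both with finite variance.

* **Triangular arrays with a fixed marginal and constant $g$.** The limiting form of (1.3), together with centering, is the only restriction on the limit law. This yields the exact asymptotic worst-case tail, which is equivalent to $ge^{-t^2/2}$ for large $t$ (Theorems 3.1 and 3.2).
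* **One strictly stationary ergodic NOD sequence.** Here (1.3) is not the whole truth, because the variance in the limiting bound can be lowered to the long-run variance. The improved inequality characterizes the subsequential limit processes. In the sense of Baire category, a typical Bernoulli NOD sequence with a given positive lower bound on its long-run variance attains all of them (Theorem 3.3).

The products in Lemma 2.3 are in the spirit of McLeish (1974) and of Schmidt, Siegel and Srinivasan (1995). Modifying a sequence on ever larger scales is also the strategy of Bradley and Pruss (2009), and category arguments for limit laws were used by Volný (1990). The main new tool is Lemma 2.5, which prescribes the joint law of large block sums while keeping every inequality in (1.2).

Section 2 contains the lemmas, and Section 3 the main results and their proofs. Throughout,

$$S_n=X_1+\dots+X_n,\qquad Y_n(t)=n^{-1/2}\big(S_{\lfloor nt\rfloor}-\mathbb ES_{\lfloor nt\rfloor}\big).$$

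For a process $Y$ and a step function $f=\sum_a\lambda_a\mathbb I_{(t_{a-1},t_a]}$, put $Y(f)=\sum_a\lambda_a(Y(t_a)-Y(t_{a-1}))$ and $\|f\|^2=\int f^2$. A function or vector is *one-signed* if it is nonnegative or nonpositive. Convergence of processes means convergence of finite-dimensional distributions. The positive constants $c,C$ may change from line to line.

## 2 Some lemmas

The first lemma collects standard facts.

**Lemma 2.1.** *Let $(X_1,\dots,X_n)$ be WOD with coefficient $g$.*

*(i) If the functions $f_i\ge0$ are all nondecreasing or all nonincreasing, then $\mathbb E\prod f_i(X_i)\le g\prod\mathbb Ef_i(X_i)$.*

*(ii) Let the $V_i$ be independent of each other and of $X$. If the functions $\phi_i(\cdot,v)$ are all nondecreasing or all nonincreasing, then $(\phi_i(X_i,V_i))_i$ has coefficient $g$.*

*(iii) The coefficient is preserved by adjoining an independent NOD vector, and by mixing laws with the same marginals.*

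*(iv) If $g=1$, square integrable nondecreasing functions of two different coordinates have nonpositive covariance.*

Part (i) is due to Wang, Wang and Gao (2013). Part (ii) follows from (i) by conditioning on $X$, part (iii) from the definition, and part (iv) from Hoeffding's covariance identity.

**Lemma 2.2.** *Let $F$ have mean $0$ and variance $1$, and take one sample in $\mathcal W_n(F,g)$ for each $n$. There are centered processes $\tilde Y_n$ on $[0,1]$ with $\sup_t\mathbb E|Y_n(t)-\tilde Y_n(t)|\to0$ and*

$$\limsup_n\mathbb Ee^{\tilde Y_n(f)}\le ge^{\|f\|^2/2}\quad\text{for every one-signed step function }f.\tag{2.1}$$

*If $g=1$, the increments of $\tilde Y_n$ over disjoint intervals have nonpositive covariance. For every $g$,*

$$\limsup_n\mathbb E|Y_n(t)-Y_n(s)|\le4g|t-s|^{1/2}.\tag{2.2}$$

*Proof.* Choose $\delta_n\to0$ with $\delta_n^{-1}\mathbb E[X_1^2;|X_1|>\delta_n\sqrt n]\to0$. Define $\tilde Y_n$ as $Y_n$, but from the variables clipped at $\pm\delta_n\sqrt n$. Then

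$$\mathbb E|Y_n(t)-\tilde Y_n(t)|\le2\sqrt n\,\mathbb E[|X_1|;|X_1|>\delta_n\sqrt n]\to0.$$

A centered clipped variable $X'$ has variance at most $1$. Hence $\mathbb Ee^{\lambda X'/\sqrt n}\le\exp(\lambda^2e^{2|\lambda|\delta_n}/(2n))$, and Lemma 2.1(i) gives (2.1). The covariance statement is Lemma 2.1(iv). For (2.2), take $f=\pm(t-s)^{-1/2}\mathbb I_{(s,t]}$ and use $|x|\le e^x+e^{-x}$. ∎

The next lemma improves (2.1) for stationary sequences.

**Lemma 2.3.** *Let $(X_i)$ be strictly stationary, ergodic and NOD, with finite variance. Then $\operatorname{Var}(S_n)/n$ decreases to a limit $\sigma^2\ge0$. For each one-signed step function $f$ on $[0,\infty)$, the variables $Y_n(f)^2$ are uniformly integrable, and every subsequential limit in law $Z$ of $Y_n(f)$ satisfies*

$$\mathbb Ee^Z\le e^{\sigma^2\|f\|^2/2}.\tag{2.3}$$

*Proof.* The first claim holds because the covariances are nonpositive. We may assume that $\mathbb EX_1=0$ and, replacing $X$ by $-X$ if necessary, that $f\ge0$.

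Suppose first that $|X_i|\le A$. Uniform integrability follows from Lemma 2.1(i) and Hoeffding's lemma. Fix $m$ and put

$$a_i=f(i/n)/\sqrt n,\qquad B_i=X_i+\dots+X_{i+m-1}.$$

For large $n$ we have $a_imA<1$, and

$$1+a_iB_i=(1-a_imA)+a_i\sum_{j=i}^{i+m-1}(X_j+A)$$

is a nonnegative combination of $1$ and the nonnegative variables $X_j+A$. For each residue $u$ modulo $m$, the factors of $M_u=\prod_{i\equiv u}(1+a_iB_i)$ involve disjoint sets of variables. Expanding and applying Lemma 2.1(i) term by term gives $\mathbb EM_u\le1$. By the arithmetic–geometric mean inequality,

$$\mathbb E\exp\Big(\frac1m\sum_i\log(1+a_iB_i)\Big)\le1.$$

The exponent equals

$$Y_n(f)-\frac1{2m}\sum_ia_i^2B_i^2+O(n^{-1/2}).$$

By the ergodic theorem, $\sum_ia_i^2B_i^2\to\|f\|^2\mathbb ES_m^2$ almost surely. Fatou's lemma gives $\mathbb Ee^Z\le\exp(\|f\|^2\mathbb ES_m^2/(2m))$. Letting $m\to\infty$ proves (2.3).

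In general, let $Y_n^A$ and $\sigma_A$ correspond to the variables clipped at $\pm A$. The difference between $x$ and its clipped value is nondecreasing in $x$. Lemma 2.1(iv) therefore gives

$$\sup_n\|Y_n(f)-Y_n^A(f)\|_2\to0\quad\text{and}\quad\sigma_A\to\sigma\qquad\text{as }A\to\infty.$$

Uniform integrability follows. Moreover, $Z$ is the limit in law, as $A\to\infty$, of subsequential limits of $Y_n^A(f)$. A second use of Fatou's lemma gives (2.3). ∎

We now prepare the constructions. Let $\xi$ be a random vector with finitely many values. Let $B=B(\xi)$ be integer-valued with maximal span one, mean $\beta$ and variance $v>0$. For a function $h$ with $\mathbb Eh(\xi)=0$, put

$$d(h)=\mathbb E[h(\xi)B]/\sqrt v.$$

The Hermite polynomials are defined by $\sum_j\lambda^jH_j(z)/j!=e^{\lambda z-\lambda^2/2}$.

**Lemma 2.4.** *Let $\xi^1,\dots,\xi^N$ be independent copies of $\xi$, and let $\Sigma=\sum_lB(\xi^l)$. Then $\max_T\mathbb P(\Sigma=T)\le CN^{-1/2}$.*

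*Let $h_1,h_2,\dots$ range over a fixed finite family of centered functions, and let $T$ range over the integers for which $z=(T-N\beta)/\sqrt{Nv}$ lies in a fixed bounded interval. For large $N$ we have $\mathbb P(\Sigma=T)\ge cN^{-1/2}$, and $c_j=\mathbb E[\prod_{l\le j}h_l(\xi^l)\mid\Sigma=T]$ satisfies*

$$|c_j|\le(Cj/N)^{j/2}\qquad(1\le j\le N/2).\tag{2.4}$$

*For each fixed $j$, uniformly in these choices,*

$$N^{j/2}c_j=H_j(z)\prod_{l\le j}d(h_l)+o(1).\tag{2.5}$$

*Proof.* Put $\varphi(t)=\mathbb Ee^{it(B-\beta)}$ and $\psi_l(t)=\mathbb E[h_l(\xi)e^{it(B-\beta)}]$. Fourier inversion gives

$$\mathbb P(\Sigma=T)\,c_j=\frac1{2\pi}\int_{-\pi}^{\pi}\varphi(t)^{N-j}\prod_{l\le j}\psi_l(t)\,e^{-it(T-N\beta)}\,dt.$$

On $[-\pi,\pi]$ we have $|\varphi(t)|\le e^{-ct^2}$, $|\psi_l(t)|\le C|t|$ and $\psi_l(t)=it\sqrt v\,d(h_l)+O(t^2)$. Substitute $t=s/\sqrt{Nv}$ and use dominated convergence. For fixed $j\ge0$, the right side equals

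$$N^{-j/2}(2\pi Nv)^{-1/2}\Big(H_j(z)e^{-z^2/2}\prod_ld(h_l)+o(1)\Big).$$

The case $j=0$ gives the lower bound for $\mathbb P(\Sigma=T)$, and division gives (2.5). For $j\le N/2$, the integral is at most $C^j\int_{\mathbb R}|t|^je^{-cNt^2/2}dt$ in absolute value. This gives (2.4) and, for $j=0$, the upper bound for $\mathbb P(\Sigma=T)$. ∎

Call an event $\{\xi_i>x\}$ or $\{\xi_i\le x\}$ *proper* if its probability lies in $(0,1)$. A vector is *strictly NOD* if it is NOD and the inequality is strict for every upper or lower orthant defined by at least two proper events on distinct coordinates. Every vector of length one is strictly NOD.

A bounded centered vector $Z\in\mathbb R^K$ is *$g$-admissible* if

$$\mathbb Ee^{\langle\lambda,Z\rangle}<ge^{|\lambda|^2/2}\quad\text{for all one-signed }\lambda\ne0,$$

and, in the case $g=1$, also $\mathbb EZ_aZ_b<\mathbb I(a=b)$ for all $a,b$.

**The construction.** Given such a $Z$ and an independent variable $V$ uniform on $[0,1)$, set

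$$T_a=\lfloor N\beta+\sqrt{Nv}\,Z_a+V\rfloor,\qquad 1\le a\le K.$$

Then

$$\mathbb ET_a=N\beta,\qquad |T_a-N\beta-\sqrt{Nv}\,Z_a|\le C.\tag{2.6}$$

Given $(Z,V)$, draw $K$ independent groups. Group $a$ consists of blocks $\xi^{a,1},\dots,\xi^{a,N}$, distributed as independent copies of $\xi$ conditioned on $\Sigma_a:=\sum_lB(\xi^{a,l})=T_a$. For large $N$ this is well defined by Lemma 2.4. If $B$ takes its values in another lattice, we first make an increasing affine change to obtain integer values with span one. This does not affect (2.6).

**Lemma 2.5.** *Suppose that $\xi=(\xi_1,\dots,\xi_m)$ is strictly NOD, that $\mathbb E[B\mid\xi_i>x]>\beta$ for every proper event $\{\xi_i>x\}$, and that $Z$ is $g$-admissible.*

*(i) As $N\to\infty$, any fixed number of blocks converge in law to independent copies of $\xi$. For centered $h,h'$ and $(a,l)\ne(b,l')$,*

$$\sqrt N\,\mathbb Eh(\xi^{a,l})\to0,\qquad N\,\mathbb E\,h(\xi^{a,l})h'(\xi^{b,l'})\to d(h)d(h')\big(\mathbb EZ_aZ_b-\mathbb I(a=b)\big).\tag{2.7}$$

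*(ii) For all large $N$, the vector of all $KNm$ coordinates is WOD with coefficient $g$. If $g=1$, it is strictly NOD.*

*Proof.* Part (i) follows by averaging (2.5) over $(Z,V)$, since $H_1(z)=z$ and $H_2(z)=z^2-1$.

For (ii), consider an upper orthant $O$ defined by at least two proper events on distinct coordinates. Lower orthants are treated in the same way with the signs reversed. Call a block *single* if $O$ constrains exactly one of its coordinates, and *multiple* if it constrains more. Let $k_a$ and $r_a$ count these blocks in group $a$, and let $k$ and $r$ be the totals.

Let $\mathbb P^\circ$ be the law under which all blocks are independent copies of $\xi$. We may assume $\mathbb P^\circ(O)>0$, since otherwise $\mathbb P(O)=0$. Let $R$ be the ratio of $\mathbb P(O)$ to the product of the probabilities of its defining events. By Bayes' formula,

$$R=\kappa\,\frac{\mathbb E\prod_a\rho_a(T_a)}{\prod_i(1+e_i)},\qquad \rho_a(T)=\frac{\mathbb P^\circ(\Sigma_a=T\mid O)}{\mathbb P^\circ(\Sigma_a=T)}.\tag{2.8}$$

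Here $\kappa$ is the ratio $R$ computed under $\mathbb P^\circ$, and $1+e_i$ is the ratio of the $\mathbb P$-probability of the $i$th defining event to its $\mathbb P^\circ$-probability. Since $\xi$ is strictly NOD with finitely many values, $\kappa\le e^{-\delta r}$ for a fixed $\delta>0$. By (2.7), $\max_i|e_i|=o(N^{-1/2})$, uniformly in $O$.

*Step 1: large orthants.* Under $\mathbb P^\circ(\cdot\mid O)$ the blocks are independent, and the mean of $\Sigma_a$ is at least $N\beta+ck_a-Cr_a$. Put $\Delta=(ck_a-Cr_a-C\sqrt N)_+$. For every possible value $T$ of $T_a$, Hoeffding's inequality gives

$$\mathbb P^\circ(\Sigma_a=T\mid O)\le2e^{-c_0\Delta^2/N}.$$

If $k_a+r_a\le N/2$, this bound holds with an extra factor $CN^{-1/2}$, after decreasing $c_0$. To see this, split the group into two parts, each containing at least $\lfloor N/4\rfloor$ unconstrained blocks. One of the two partial sums must deviate from its mean by at least $\Delta/2$. The other takes any prescribed value with probability at most $CN^{-1/2}$, by Lemma 2.4.

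Since $r_a\le N$, we have $\Delta^2\ge ck_a^2-CNr_a-CN$. We may decrease $c_0$ further so that the term in $r_a$ contributes at most $\delta r_a/4$ to the exponent. Now use $\mathbb P^\circ(\Sigma_a=T)\ge cN^{-1/2}$ and (2.8). For large $N$,

$$\log R\le C-\frac{\delta r}2-\frac{ck^2}N+\frac{k}{\sqrt N}+K\,\mathbb I(k+r>N/2)\log N.$$

Hence there is a constant $C_1$ such that, for large $N$, we have $R\le1/2$ unless $r\le C_1$ and $k\le C_1\sqrt N$.

*Step 2: moderate orthants.* Suppose that (ii) fails for infinitely many $N$, and choose a violating orthant for each of them. By Step 1, $r$ is bounded and $k=O(\sqrt N)$.

If $O$ imposes the event $A_l$ on a block, put $h_l=\mathbb I_{A_l}/\mathbb P^\circ(A_l)-1$. These functions belong to a fixed finite family, and $d(h_l)\ge c>0$ for single blocks. Pass to a subsequence along which $r$ is constant and, for each $a$,

$$N^{-1/2}\sum_{l\text{ constrained in group }a}d(h_l)\to\lambda_a\ge0.$$

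We have

$$\rho_a(T)=\mathbb E^\circ\Big[\prod_l\big(1+h_l(\xi^{a,l})\big)\,\Big|\,\Sigma_a=T\Big].$$

Expand the product. By (2.5), the sum of the terms of degree $j$ in $\rho_a(T_a)$ tends to $\lambda_a^jH_j(Z_a)/j!$. By (2.4), it is bounded by $C^jj^{j/2}/j!$, which is summable in $j$. Thus $\rho_a(T_a)\to e^{\lambda_aZ_a-\lambda_a^2/2}$ boundedly. The denominator in (2.8) tends to $1$, so

$$\limsup R\le e^{-\delta r}\,\mathbb Ee^{\langle\lambda,Z\rangle-|\lambda|^2/2}.$$

The right side is less than $g$, which is a contradiction, except when $g=1$, $r=0$ and $\lambda=0$.

*Step 3: small orthants.* In the remaining case, $\kappa=1$ and $2\le k=o(\sqrt N)$. Expand the numerator of (2.8) over all groups.

* The terms of degrees zero and one sum to $1+\sum_ie_i$.
* Each term of degree two is at most $-c/N$, by (2.7) and admissibility. There are $\binom k2\ge k^2/4$ such terms.
* By (2.4), the remaining terms contribute at most $\sum_{j\ge3}(k^j/j!)(Cj/N)^{j/2}=o(k^2/N)$ in absolute value.

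The denominator equals $1+\sum_ie_i+o(k^2/N)$. Hence $R<1$ for large $N$, which is again a contradiction. ∎

The last lemma reduces the general case to admissible vectors.

**Lemma 2.6.** *Let $K\ge2$, and let $W\in\mathbb R^K$ be centered with $\mathbb Ee^{\langle\lambda,W\rangle}\le ge^{|\lambda|^2/2}$ for all one-signed $\lambda$. If $g=1$, assume also that $\mathbb EW_aW_b\le0$ for $a\ne b$. Then for every $\theta\in(0,1)$, the vector $\theta W$ is an $L^2$ limit of $g$-admissible vectors, on an enlarged probability space.*

*Proof.* Let $U=(\mathbf e_I-\mathbf e_J)/2$, where $(I,J)$ is a uniformly chosen ordered pair of distinct indices and the $\mathbf e_a$ are the coordinate vectors. Then $\mathbb EU_aU_b<0$ for $a\ne b$, and $\mathbb Ee^{\langle\lambda,U\rangle}\le e^{|\lambda|^2/8}$ for one-signed $\lambda$.

Let $W'$ equal $U$ with a small probability, and $\theta W$ otherwise, the choice being independent of $(U,W)$. With $\theta'=\max(\theta,1/2)$,

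$$\mathbb Ee^{\langle\lambda,W'\rangle}\le ge^{\theta'^2|\lambda|^2/2}\quad\text{for one-signed }\lambda.$$

If $g=1$, the covariances of $W'$ are strictly negative and its variances are at most $\theta'^2$. By Hölder's inequality, $|W'|$ has all exponential moments.

Let $Z$ be the centered version of $W'\mathbb I(|W'|\le A)$. For large $A$, the covariance conditions hold when $g=1$. We check the exponential condition in three ranges of one-signed $\lambda$, whose endpoints do not depend on $A$.

* For large $|\lambda|$, use $\mathbb Ee^{\langle\lambda,Z\rangle}\le(1+ge^{\theta'^2|\lambda|^2/2})e^{|\lambda|}$.
* Near $0$, the condition is clear if $g>1$. If $g=1$, use $\mathbb Ee^{\langle\lambda,Z\rangle}\le1+\frac12|\lambda|^2\max_a\mathbb EZ_a^2+C|\lambda|^3$, where $C$ does not depend on $A$.
* On the remaining compact set, use uniform convergence of the Laplace transforms as $A\to\infty$. ∎

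## 3 Main Results and Proofs

We work under one of the following assumptions.

**(H₁)** $F$ has mean $0$ and variance $1$, and $g\ge1$ is a constant.

**(H₂)** $(X_i)$ is a strictly stationary ergodic NOD sequence with finite variance and long-run variance $\sigma^2=\lim\operatorname{Var}(S_n)/n$.

The limits are described by three classes. All processes below are centered and start at $0$, and $f$ ranges over one-signed step functions.

* $\mathcal S_g$ is the class of centered laws on $\mathbb R$ with $\mathbb Ee^{\lambda Z}\le ge^{\lambda^2/2}$ for all real $\lambda$.
* $\mathcal C_g$ is the class of processes on $[0,1]$ with $\mathbb Ee^{Y(f)}\le ge^{\|f\|^2/2}$. For $g=1$ we also require increments over disjoint intervals to have nonpositive covariance.
* $\mathcal Y_\sigma$ is the class of processes on $[0,\infty)$ with stationary increments, $\mathbb EY(t)^2=\sigma^2t$, and $\mathbb Ee^{Y(f)}\le e^{\sigma^2\|f\|^2/2}$.

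The members of $\mathcal C_g$ and $\mathcal Y_\sigma$ are continuous in $L^1$. By (2.2) under (H₁), and by Lemma 2.1(iv) under (H₂), it suffices to prove convergence at the set $D$ of dyadic times. Fix a metric $\varrho$ for weak convergence of laws on $\mathbb R^D$. To approximate a given process in $\varrho$, it is enough to approximate its law at a suitable finite set of dyadic times.

**Theorem 3.1.** *Assume (H₁). A process $Y$ on $[0,1]$ is the limit of $Y_n$ for some choice of samples in $\mathcal W_n(F,g)$, $n\ge1$, if and only if $Y\in\mathcal C_g$.*

*Proof.* Necessity follows from Lemma 2.2, since (2.1) makes all moments of the increments of $\tilde Y_n$ converge.

Let $Y\in\mathcal C_g$. By a diagonal argument, it suffices to fix a power of two $K\ge2$ and to approximate the law of $(Y(a/K))_{a\le K}$, to any given accuracy, for all large $n$. Put

$$W_a=\sqrt K\,\big(Y(a/K)-Y((a-1)/K)\big).$$

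Lemma 2.6, with $\theta$ near $1$, gives a $g$-admissible $Z$ as close to $W$ as we wish.

Let $X\sim F$. Choose a nondecreasing function $b$ with finitely many values, all in a lattice, such that $\|X-b(X)\|_2\le\eta<1$. Apply Lemma 2.5 with $m=1$, $\xi=B=b(X)$ and $N=\lfloor n/K\rfloor$. List the resulting variables group by group as $\xi_1,\dots,\xi_{KN}$.

Given these variables, draw $\tilde X_i$ independently from the law of $X$ conditioned on $b(X)=\xi_i$. Let $F_i$ be the law of $\tilde X_i$, and let $X_i\sim F$ be obtained from $\tilde X_i$ by the monotone quantile coupling, with independent randomization at atoms. By Lemma 2.1(ii), both steps preserve the coefficient $g$. After adjoining $n-KN$ independent variables with law $F$, we have a sample in $\mathcal W_n(F,g)$.

By (2.7), the probabilities of the values of $\xi_i$ differ from those of $b(X)$ by $o(N^{-1/2})$. Hence

$$\mathbb E|X_i-\tilde X_i|=\int|F-F_i|=o(N^{-1/2}),$$

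uniformly in $i$. Put $u(y)=\mathbb E[X\mid b(X)=y]$ and $h(y)=u(y)-y+\beta$. Then $h$ is centered for $b(X)$, and $\mathbb Eh(b(X))^2\le\eta^2$. Summing over group $a$,

$$\sum\tilde X_i=\sum\big(\tilde X_i-u(\xi_i)\big)+\sum h(\xi_i)+\sum(\xi_i-\beta).$$

The first sum has second moment at most $N(\eta^2+o(1))$. By (2.7) and $d(h)^2\le\eta^2$, the second has second moment at most $N(\eta^2(1+\mathbb EZ_a^2)+o(1))$. By (2.6), the third is $\sqrt{Nv}\,Z_a+O(1)$, where $|\sqrt v-1|\le\eta$.

Thus the sum of the $X_i$ over group $a$, divided by $\sqrt N$, is within $C\eta+o(1)$ of $Z_a$ in $L^1$. Here $C$ depends only on $Z$. Taking $\eta$ small completes the proof. ∎

**Remark.** Theorem 3.1 shows that grouping does not preserve the dominating coefficient. Let $\varepsilon_1,\varepsilon_2$ be independent signs, and let $\zeta$ be an independent Bernoulli($\eta$) variable. Give $Y$ the increments $\zeta\varepsilon_1/\sqrt2$ and $\zeta\varepsilon_2/\sqrt2$ on the two halves of $[0,1]$, and interpolate by independent Brownian bridges. Then $Y\in\mathcal C_1$.

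The probability that both increments exceed $1/2$ is $1/\eta$ times the product of the two marginal probabilities. So two block sums of an NOD sample can require an arbitrarily large coefficient. The proof of Corollary 2.2 of Zeblah and Benaissa passes through block sums, but its conclusion follows directly from Lemma 2.1(i).

We now determine the best tail inequality. For $t>0$ and $0<p<1$, let $Z_{p,t}$ equal $t$ with probability $p$ and $-tp/(1-p)$ otherwise. Put

$$\tau_g(t)=\sup\{p:\ \text{the law of }Z_{p,t}\text{ belongs to }\mathcal S_g\}.$$

**Theorem 3.2.** *Assume (H₁).*

*(i) The limit laws of $S_n/\sqrt n$ for samples in $\mathcal W_n(F,g)$ are exactly the members of $\mathcal S_g$.*

*(ii) For every $t>0$,*

$$\lim_{n\to\infty}\ \sup_{\mathcal W_n(F,g)}\mathbb P(S_n\ge t\sqrt n)=\tau_g(t).\tag{3.1}$$

*Moreover, $\tau_g(t)\le ge^{-t^2/2}$, and $\tau_g(t)\sim ge^{-t^2/2}$ as $t\to\infty$. For $g=1$, $\tau_1(t)$ is the largest $p$ such that*

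$$t^2\le\frac{2(1-p)^2}{1-2p}\log\frac{1-p}p,\tag{3.2}$$

*where the right side is $1$ at $p=1/2$.*

*(iii) If $g$ is replaced by any sequence $g(n)\to\infty$, then every probability law on $\mathbb R$ is a limit law of $S_n/\sqrt n$.*

*Proof.* (i) By Lemma 2.2, the laws of $S_n/\sqrt n$ are tight and all their subsequential limits belong to $\mathcal S_g$. Conversely, let $Z$ have a law in $\mathcal S_g$. The sum of $(tZ)_{0\le t\le1}$ and an independent Brownian bridge belongs to $\mathcal C_g$, so Theorem 3.1 applies.

(ii) Let $Z$ have a law in $\mathcal S_g$, with $\mathbb P(Z\ge t)=p>0$. Its conditional expectation given $\mathbb I(Z\ge t)$ has the law of $Z_{p,t'}$ for some $t'\ge t$. The class $\mathcal S_g$ is preserved by conditional expectation and by multiplication by $t/t'$. Hence $p\le\tau_g(t)$. With (i) and the portmanteau theorem, this proves the upper bound in (3.1).

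For $p<\tau_g(t)$, choose $p'>p$ such that the law of $Z_{p',t}$ is in $\mathcal S_g$. This variable is a nontrivial mean-preserving spread of $Z_{p,t}$. So $Z_{p,t}$ has a strictly smaller variance, and a strictly smaller Laplace transform at every $\lambda\ne0$. Since it is bounded, the law of $(1+\epsilon)Z_{p,t}$ belongs to $\mathcal S_g$ for small $\epsilon>0$. Part (i) now gives the lower bound in (3.1).

Markov's inequality gives $\tau_g(t)\le ge^{-t^2/2}$. For the converse, fix $\epsilon\in(0,1)$, put $p=(1-\epsilon)ge^{-t^2/2}$ and $Z=Z_{p,t}$, and choose $\lambda_0>0$ with $\epsilon e^{\lambda_0^2/2}\ge1$. For large $t$:

* if $\lambda\ge\lambda_0$, then $\mathbb Ee^{\lambda Z}\le pe^{\lambda t}+1\le ge^{\lambda^2/2}$;
* if $\lambda\le-\lambda_0$, then $\mathbb Ee^{\lambda Z}\le e^{|\lambda|tp/(1-p)}\le e^{\lambda^2/2}$;
* if $|\lambda|\le\lambda_0$, then $\mathbb Ee^{\lambda Z}\le1+\frac12\lambda^2\mathbb E[Z^2e^{\lambda_0|Z|}]\le e^{\lambda^2/2}$.

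Thus $\tau_g(t)\ge p$, which proves the equivalence.

For a centered Bernoulli($p$) variable, the least $s^2$ such that its Laplace transform is bounded by $e^{s^2\lambda^2/2}$ is $(1-2p)/(2\log((1-p)/p))$ (Kearns and Saul, 1998; Buldygin and Moskvichova, 2013). Since $Z_{p,t}$ is $t/(1-p)$ times such a variable, (3.2) follows.

(iii) Bounded centered laws are weakly dense among all laws. A centered law on $[-A,A]$ belongs to $\mathcal S_g$ with $g=e^{A^2/2}$. Apply (i) and a diagonal argument. ∎

The samples in Theorems 3.1 and 3.2 change with $n$. Our main result treats a single stationary sequence.

**Theorem 3.3.**

*(i) Under (H₂), every subsequential limit of $Y_n$ belongs to $\mathcal Y_\sigma$. If $\sigma>0$, then for all $t>0$,*

$$\limsup_n\mathbb P(S_n-\mathbb ES_n\ge t\sigma\sqrt n)\le\tau_1(t)\le e^{-t^2/2}.\tag{3.3}$$

*(ii) Let $0<p<1$ and $0<\sigma^2<p(1-p)$. There is a Bernoulli($p$) sequence satisfying (H₂), with long-run variance $\sigma^2$, for which the set of subsequential limits of $Y_n$ is exactly $\mathcal Y_\sigma$.*

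*(iii) For the same $p$ and $\sigma$, let $\mathcal K$ be the set of laws of strictly stationary NOD Bernoulli($p$) sequences with long-run variance at least $\sigma^2$, with the weak topology. The laws described in (ii) contain a dense $G_\delta$ subset of $\mathcal K$.*

*Proof.* Part (i) follows from Lemma 2.3. Stationarity of the increments passes to the limit, and uniform integrability gives the mean and variance. Every subsequential limit law of $Y_n(1)/\sigma$ lies in $\mathcal S_1$, so the proof of Theorem 3.2(ii) gives (3.3).

We prove (iii), which implies (ii). The set $\mathcal K$ contains the independent law. It is compact, because the variance condition is equivalent to $\operatorname{Var}(S_n)\ge\sigma^2n$ for all $n$.

*Step 1: block laws.* A *block law* is a strictly NOD law $P$ on some $\{0,1\}^m$ that is invariant under cyclic shifts and has Bernoulli($p$) marginals. Let $B$ be the sum of the coordinates, and put $s(P)^2=\operatorname{Var}_P(B)/m$.

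Concatenate independent blocks with law $P$ and shift the origin uniformly modulo $m$. The resulting law $\mu_P$ is stationary and NOD by Lemma 2.1(iii), and its long-run variance is $s(P)^2$. It is ergodic, being a factor of a tower of constant height over a Bernoulli shift.

Suppose $s(P)>0$. By cyclic invariance, $\operatorname{Cov}(\xi_i,B)=s(P)^2>0$ for every $i$, so Lemma 2.5 applies to any $1$-admissible $Z$. Let $Q_N$ be the resulting law on $\{0,1\}^{KNm}$, with the groups and blocks listed in order.

By symmetry, each coordinate of group $a$ has conditional mean $T_a/(Nm)$. So the marginals of $Q_N$ are exactly Bernoulli($p$), by (2.6). Applying a uniform random cyclic shift to $Q_N$ therefore gives a block law $P_N$. As $N\to\infty$,

$$s(P_N)^2\to s(P)^2\,\frac{\operatorname{Var}(\sum_aZ_a)}K,\qquad \mu_{P_N}\to\mu_P.\tag{3.4}$$

The first limit follows from (2.6). For the second, a window of fixed length lies within a single group with probability tending to one, and its position modulo $m$ is asymptotically uniform. Lemma 2.5(i) then applies.

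*Step 2: the laws $\mu_P$ with $s(P)>\sigma$ are dense in $\mathcal K$.* Apply Step 1 with $m=1$, $K=2$ and $Z=\pm(1/2,-1/2)$, the two signs being equally likely. This gives a block law of every sufficiently large even length $M$.

Given $\mu\in\mathcal K$, apply a uniform cyclic shift to its first $M$ coordinates. Mix the resulting law with the independent law, with a small weight, and with a block law of length $M$, with a much smaller positive weight. The mixture $P$ is a block law. It satisfies $s(P)>\sigma$ because $p(1-p)>\sigma^2$. As $M\to\infty$ and the weights tend to zero, $\mu_P\to\mu$.

*Step 3: inserting a prescribed process.* For $Y\in\mathcal Y_\sigma$ and an integer $j\ge1$, let $G(Y,j)$ be the set of $\mu\in\mathcal K$ under which $\varrho(Y_n,Y)<1/j$ for some $n\ge j$. This set is open. We show that it is dense.

Fix a block law $P$ of length $m$ with $s=s(P)>\sigma$. By Step 2 and (3.4), it suffices to choose $Z$ so that $\mu_{P_N}\in G(Y,j)$ for all large $N$. Fix dyadic times $t_1<\dots<t_q$ at which $Y$ is to be approximated. Choose a large power of two $L$ such that all $Lt_i$ are integers, and then choose $K$ much larger than $Lt_q+1$. Put

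$$W_a=\sigma^{-1}\sqrt L\,\big(Y(a/L)-Y((a-1)/L)\big),\qquad 1\le a\le K.$$

The increments of $Y$ are stationary with variance proportional to length. Hence the $W_a$ are orthonormal, and they satisfy the hypotheses of Lemma 2.6 with $g=1$.

Choose $\sigma'\in(\sigma,s)$ close to $\sigma$. Then choose a $1$-admissible $Z$ very close to $(\sigma'/s)W$ in $L^2$, so that in particular $s^2\operatorname{Var}(\sum_aZ_a)/K>\sigma^2$. By (3.4), $\mu_{P_N}\in\mathcal K$ for large $N$.

Take $n=LNm$, so that one unit of time corresponds to $L$ groups. Under $\mu_{P_N}$, the first $nt_q$ variables are within total variation distance $2(Lt_q+1)/K$ of the stretch of $Q_N$ that begins after position $JNm+U$. Here $J$ is uniform on $\{0,\dots,K-Lt_q-1\}$, $U$ is uniform on $\{0,\dots,Nm-1\}$, and both are independent of each other and of the sample.

Replacing $U$ by $0$ changes each centered partial sum by two sums of at most $Nm$ terms. Since $Q_N$ is NOD, this changes each $Y_n(t_i)$ by at most $L^{-1/2}$ in $L^2$. After the replacement, (2.6) gives

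$$Y_n(t_i)=\frac s{\sqrt L}\sum_{a=J+1}^{J+Lt_i}Z_a+o(1).$$

With $(\sigma'/s)W$ in place of $Z$, the main term equals

$$\frac{\sigma'}\sigma\big(Y(J/L+t_i)-Y(J/L)\big).$$

By stationarity of the increments, these variables have the joint law of $((\sigma'/\sigma)Y(t_i))_{i\le q}$. All the errors are made small by choosing $L$, $K$, $\sigma'$, $Z$ and $N$, in this order. So $G(Y,j)$ is dense.

*Step 4: conclusion.* The ergodic laws form a $G_\delta$ set among the stationary laws (Parthasarathy, 1961), and by Step 2 they are dense in $\mathcal K$. Intersect this set with all the $G(Y,j)$, where $Y$ ranges over a countable $\varrho$-dense subset of $\mathcal Y_\sigma$. By Baire's theorem, the intersection is a dense $G_\delta$ subset of $\mathcal K$.

Under any law in the intersection, every member of $\mathcal Y_\sigma$ is a subsequential limit of $Y_n$. One of these members is Brownian motion multiplied by $\sigma$. By (i), the long-run variance therefore equals $\sigma^2$, and there are no limits outside $\mathcal Y_\sigma$. ∎

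After rescaling, Theorem 3.3 shows that for every $\sigma>0$, the class $\mathcal Y_\sigma$ is exactly the set of subsequential limits that can occur under (H₂).

**Corollary 3.4.** *For the sequence in Theorem 3.3(ii), $Y_n(1)$ converges to $N(0,\sigma^2)$ along one subsequence. Along another, it converges to a law with variance $\sigma^2$ supported in $[-5\sigma,5\sigma]$. No centering and scaling of $S_n$ has a nondegenerate limit along the full sequence.*

*Proof.* Brownian motion multiplied by $\sigma$ gives the first limit. For the second, let $(\phi_k)$ be the orthonormal basis of $L^2(\mathbb R)$ formed by the indicators of the intervals $[j,j+1)$ and the Haar functions supported in them. Let $\varepsilon_k$ be independent signs, and let $U$ be an independent uniform variable on $[0,1)$. Put

$$Y(t)=\sigma\sum_k\varepsilon_k\int_0^t\phi_k(u-U)\,du.$$

This process has stationary increments. Parseval's identity and $\cosh x\le e^{x^2/2}$, applied conditionally on $U$, show that $Y\in\mathcal Y_\sigma$.

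The indicators contribute at most $\sigma$ to $|Y(1)|$. Among the Haar functions with support of length $2^{-j}$, at most two contribute, each at most $\sigma2^{-j/2}/2$. Hence $|Y(1)|\le\sigma(1+\sum_{j\ge0}2^{-j/2})<5\sigma$. The last assertion follows from the convergence of types theorem. ∎

We return to the estimator (1.1). Its usual studentized error is

$$R_n=\Big(\frac{n(1-F_n(x))}{F_n(x)}\Big)^{1/2}\big(\Lambda_n(x)-\Lambda(x)\big),$$

with $R_n=0$ when $F_n(x)\in\{0,1\}$.

**Theorem 3.5.** *Let $F$ be any continuous distribution function, let $0<F(x)<1$, and let $g\ge1$ be constant.*

*(i) The limit laws of $R_n$ for samples in $\mathcal W_n(F,g)$ are exactly the members of $\mathcal S_g$. For every $t>0$,*

$$\lim_n\sup_{\mathcal W_n(F,g)}\mathbb P(R_n\ge t)=\lim_n\sup_{\mathcal W_n(F,g)}\mathbb P(R_n\le-t)=\tau_g(t).$$

*(ii) There is a strictly stationary ergodic NOD sequence with marginal $F$ for which $R_n$ has a nondegenerate normal limit along one subsequence, and a nondegenerate bounded limit along another.*

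*Proof.* Put $p=F(x)$. By Lemma 2.1(ii), the indicators $I_i=\mathbb I(X_i<x)$ are Bernoulli($p$) variables with coefficient $g$.

Conversely, every such sample of indicators arises in this way. Given the $I_i$, draw the $X_i$ independently from $F$ conditioned on $(-\infty,x)$ when $I_i=1$, and on $[x,\infty)$ when $I_i=0$. This preserves the coefficient, by Lemma 2.1(ii). It also preserves stationarity and ergodicity, since the product of an ergodic shift and a Bernoulli shift is ergodic.

Tightness from Lemma 2.2 and a Taylor expansion give

$$R_n=\frac{\sum_{i\le n}(I_i-p)}{\sqrt{np(1-p)}}+o_{\mathbb P}(1)$$

along any sequence of such samples. Part (i) follows from Theorem 3.2(i) and the argument for (3.1), since $\mathcal S_g$ is invariant under reflection. Part (ii) follows from Corollary 3.4. ∎

For example, (3.2) gives $\tau_1(1.645)\approx0.22$. A one-sided normal confidence bound for $\Lambda(x)$, with nominal error probability $5\%$, thus has worst-case asymptotic error probability about $22\%$ over NOD samples. The smallest critical value that guarantees $5\%$ is about $2.43$.

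## Conclusion

For WOD arrays with a fixed finite-variance marginal and a constant coefficient, the exponential moment bound describes all limit laws and determines the optimal asymptotic tail inequality. For stationary ergodic NOD sequences with finite variance, the corresponding bound holds with the long-run variance and describes all subsequential limit processes.

The stationary classification is proved for $g=1$, and its constructive part uses two-valued marginals. We have not determined which members of $\mathcal Y_\sigma$ can be limits along the full sequence. The statistical application concerns the cumulative hazard at a fixed point and does not cover kernel estimators with shrinking bandwidth.

## References

Ba, P., Feng, Z., Shi, J. and Lyu, Y. 2026. Uniform strong convergence of kernel-type estimators for m-LENQD sequences with applications, arXiv:2610.36496.

Bradley, R. C. and Pruss, A. R. 2009. A strictly stationary, N-tuplewise independent counterexample to the central limit theorem, *Stochastic Processes and their Applications* **119**: 3300–3318.

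Buldygin, V. V. and Moskvichova, K. K. 2013. The sub-Gaussian norm of a binary random variable, *Theory of Probability and Mathematical Statistics* **86**: 33–49.

Janson, S. 1988. Some pairwise independent sequences for which the central limit theorem fails, *Stochastics* **23**: 439–448.

Kearns, M. and Saul, L. 1998. Large deviation methods for approximate probabilistic inference, *Proceedings of the Fourteenth Conference on Uncertainty in Artificial Intelligence*, pp. 311–319.

Li, Y., Zhou, Y. and Liu, C. 2018. On the convergence rates of kernel estimator and hazard estimator for widely dependent samples, *Journal of Inequalities and Applications*, doi:10.1186/s13660-018-1659-1.

McLeish, D. L. 1974. Dependent central limit theorems and invariance principles, *The Annals of Probability* **2**: 620–628.

Newman, C. M. 1984. Asymptotic independence and limit theorems for positively and negatively dependent random variables, *Inequalities in Statistics and Probability*, IMS Lecture Notes **5**, pp. 127–140.

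Parthasarathy, K. R. 1961. On the category of ergodic measures, *Illinois Journal of Mathematics* **5**: 648–656.

Schmidt, J. P., Siegel, A. and Srinivasan, A. 1995. Chernoff–Hoeffding bounds for applications with limited independence, *SIAM Journal on Discrete Mathematics* **8**: 223–250.

Talagrand, M. 1995. The missing factor in Hoeffding's inequalities, *Annales de l'Institut Henri Poincaré, Probabilités et Statistiques* **31**: 689–702.

Volný, D. 1990. On limit theorems and category for dynamical systems, *Yokohama Mathematical Journal* **38**: 29–35.

Wang, K., Wang, Y. and Gao, Q. 2013. Uniform asymptotics for the finite-time ruin probability of a dependent risk model with a constant interest rate, *Methodology and Computing in Applied Probability* **15**(1): 109–124.

Wang, Y. and Cheng, D. 2011. Basic renewal theorems for random walks with widely dependent increments, *Journal of Mathematical Analysis and Applications* **384**(2): 597–606.

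Zeblah, A. and Benaissa, S. New tail probability inequalities for widely orthant dependent random variables sequence, application to hazard estimator.
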